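# Raising the Order of Rényi Differential Privacy Costs Exactly the Exponent α/(α−1): A Quantile-Shift Trimming Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi differential privacy (RDP) has two parameters, a budget and an order. Subsampling lowers the budget at a constant-factor cost in data, but the cost of raising the order has not been determined. We determine its exponent for every pair of orders $1<\alpha<\beta<\infty$. Our algorithm, Quantile-Shift Trimming (QST), converts any $n$-sample mechanism with a constant budget at order $\alpha$ into a mechanism with any prescribed budget at order $\beta$. It nearly preserves the output distribution and uses $O(n^{\alpha/(\alpha-1)})$ samples. Conversely, we construct statistical tasks on which this many samples are necessary, up to a power of $\log\log n$. The exponent does not depend on $\beta$, so an arbitrarily small increase of the order has the same exponent as an arbitrarily large one. Both directions build on the quantile-shift analysis that Huang, Lam, Meisami and Zhang developed for Bayesian bandits with approximate inference.

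## 1 Introduction

Differential privacy [8] requires the output distribution of an algorithm to change little when one record is replaced. Rényi differential privacy [12] measures this change by the Rényi divergence of a single order $\alpha$. The order governs the protection against rare, highly revealing outputs: the likelihood ratio between neighboring datasets has a bounded $\alpha$-th moment, and its higher moments are unrestricted. Barber and Duchi [2] defined privacy through general $f$-divergences and asked whether different definitions lead to substantively different statistical performance. The choice of Rényi order is a basic case of their question.

The other privacy parameters can be strengthened generically. Subsampling reduces the RDP budget at a given order [16]. For $(\epsilon,\delta)$-privacy, Bun, Livni and Moran [5] asked for an explicit way to reduce $\delta$, and Bun et al. [4] gave one with near-quadratic overhead. Neither result raises a Rényi order. Subsampling bounds at order $\beta$ presuppose a bound at order $\beta$. The reduction in [4] needs a sufficiently small inverse-polynomial $\delta$ to start with, and its conclusion bounds no Rényi divergence of order above one. This leaves the following question.

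*If a statistical task can be solved from $n$ samples under RDP of order $\alpha$, how many samples are needed under RDP of a **higher** order $\beta$?*

We show that the worst-case answer is $n^{\alpha/(\alpha-1)}$, up to a power of $\log\log n$. For example, passing from order $2$ to order $2.01$ can essentially square the sample size, and passing from order $2$ to order $1000$ never does more than square it.

Our starting point is the work of Huang, Lam, Meisami and Zhang [10] on bandits. They assume that an approximate posterior is within a constant of the exact one in two $\alpha$-divergences, one of order above $1$ and one of order below $0$. They prove that tail levels then move by at most a fixed power, however large the constant is, and they compensate for that power when choosing their quantile. RDP is the same two-divergence assumption, imposed on each pair of neighboring datasets. The new difficulty is that the shift compounds along chains of datasets, and exponentially many chains must be controlled together.

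This paper makes three contributions.

1) We give a conversion from order $\alpha$ to any finite order $\beta$ that uses $O(n^{\alpha/(\alpha-1)})$ samples, independently of the data and output spaces (Theorem 3.5).

2) We prove that this exponent is optimal for every $\beta>\alpha$, however large the constant budget allowed at order $\beta$ (Theorem 3.10). The same exponent is optimal for conversion to approximate differential privacy.

3) We show that the range of orders cannot be enlarged. The cost is superpolynomial when $\alpha\le1<\beta$ or when $\beta=\infty$ (Proposition 3.13).

**Related Work.** Several papers compute the best guarantee that a given RDP mechanism satisfies under another definition [12, 1, 15]. They keep the mechanism fixed, whereas we may redesign it and give it more data. Moran, Schefler and Shafer [13] study Rényi divergence from a fixed prior and show that all orders in $[1,\infty]$ yield the same PAC-learnable classes. Their equivalence is qualitative and concerns a different stability notion. We know of no earlier polynomial conversion between RDP orders that holds for all $\alpha>1$, and of no earlier determination of the exponent for any pair of finite orders.

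The one-step inequality behind the quantile shift also appears as probability preservation in [12, Proposition 10]. Truncated concentrated privacy [3], a relaxation of [6], uses doubly exponentially decaying noise to obtain doubly logarithmic dependence on the domain size. The weights in our hard instance follow that idea. Recursion over the subsets of a dataset was used by Cummings and Durfee [7] to enforce a sensitivity bound, and deletion neighborhoods underlie the transformations in [9, 11]. Our recursion acts on output densities and enforces a power law. Finally, our hard instance extends the private sampling problem of Raskhodnikova, Sivakumar, Smith and Swanberg [14], whose lower bound also uses Poissonization.

## 2 Methodology

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces. A *statistical task* consists of a family of distributions $P$ on $\mathcal X$ and, for each $P$, a measurable set of valid outputs in $\mathcal Y$. An $n$-sample *mechanism* $A$ assigns an output distribution $A(x)$ to every $x\in\mathcal X^n$. It *solves the task with probability $p$* if, for every $P$ in the family, its output on $n$ i.i.d. samples from $P$ is valid with probability at least $p$. A mechanism may also return a failure symbol $\bot$. Two datasets are *neighbors* if they differ in at most one coordinate.

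For finite measures $P,Q$ with densities $p,q$, write
$$H_\alpha(P,Q)=\int p^\alpha q^{1-\alpha},\qquad R_\alpha(P,Q)=\frac{\log H_\alpha(P,Q)}{\alpha-1}.$$
The mechanism $A$ is *$(\alpha,\epsilon)$-RDP* if $R_\alpha(A(x),A(x'))\le\epsilon$ for all neighbors $x,x'$. Order $1$ is the Kullback–Leibler divergence, and order $\infty$ is pure differential privacy. The mechanism is *$(\epsilon,\delta)$-DP* if $A(x)(F)\le e^\epsilon A(x')(F)+\delta$ for all neighbors and all events $F$. Unless stated otherwise, $1<\alpha<\beta<\infty$, and
$$\tilde\alpha=\frac{\alpha}{\alpha-1},\qquad \tilde\beta=\frac{\beta}{\beta-1},\qquad \rho=\frac1{\tilde\beta}=1-\frac1\beta .$$

We now describe the conversion. Fix an $n$-sample RDP mechanism $A$, a dummy record $x_0\in\mathcal X$, and a larger dataset $x\in\mathcal X^N$. For $T\subseteq[N]$, let $A_T$ be the output distribution of the following procedure.

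- If $|T|\ge n$, run $A$ on the records indexed by a uniformly random ordered $n$-tuple of distinct elements of $T$.
- If $|T|<n$, run $A$ on the records of $T$ and $n-|T|$ copies of $x_0$, in uniformly random order.

Let $\varphi_T>0$ be the density of $A_T$ with respect to $A_\emptyset$ (see Appendix A). Let $\mathrm{Sub}(S,q)$ be the law of a random subset of $S$ that keeps each element independently with probability $q$. We write $S-i$ and $S+i$ for deletion and insertion of an index. For $i\in S\subseteq[N]$, put
$$f_S=\mathbb E_{T\sim \mathrm{Sub}(S,q)}\,\varphi_T,\qquad g_{S,i}=\mathbb E_{T\sim \mathrm{Sub}(S-i,q)}\,\varphi_{T+i}.$$
These are probability densities, and $f_S=(1-q)f_{S-i}+q\,g_{S,i}$.

We trim $f_S$ wherever it grows faster than the quantile shift of order $\beta$ permits. Set $k_\emptyset=f_\emptyset$ and, pointwise on $\mathcal Y$,
$$k_S=\min\Big\{f_S,\ \min_{i\in S}\ 100\,k_{S-i}^{\,\rho}\,(f_S+g_{S,i})^{1-\rho}\Big\}.\tag{1}$$

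> **Algorithm 1: Quantile-Shift Trimming (QST)**
>
> **Input:** data $x\in\mathcal X^N$, mechanism $A$, order $\beta$, rates $q,r\in(0,1/2]$, tolerance $\eta\in(0,1)$.
>
> 1. Draw $S\sim\mathrm{Sub}([N],r)$.
> 2. Compute $k_S$ from (1).
> 3. Let $K_S$ have density $(1-\eta/3)k_S$ on $\mathcal Y$, with its remaining mass on a new failure symbol $\bot$.
> 4. Release a draw from $K_S$.

## 3 Theoretical Analysis

Section 3.1 relates RDP to the assumption of [10]. Section 3.2 follows the quantile shift along chains of deletions and shows that trimming rarely occurs. Section 3.3 gives the guarantee for QST, and Section 3.4 gives the matching lower bounds. The proofs are in the appendices.

### 3.1 The Alpha Divergence for Privacy Loss Measurement

For $\alpha>1$, the function $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is convex and homogeneous of degree one. It increases in $a$ and decreases in $b$. In particular, $H_\alpha$ is jointly convex.

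**Assumption 3.1.** The $n$-sample mechanism $A$ is $(\alpha,\epsilon)$-RDP for some finite $\epsilon>0$. We write $M=e^{(\alpha-1)\epsilon}$.

The divergence used in [10] is $D_\alpha=(H_\alpha-1)/(\alpha(\alpha-1))$. Since the neighbor relation is symmetric, Assumption 3.1 says that $D_\alpha$ and $D_{1-\alpha}$ are both at most $(M-1)/(\alpha(\alpha-1))$ on neighbors. This is their condition with $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$.

We use the following criterion to verify privacy.

**Proposition 3.2 (Common component).** *Let $P,P'$ be probability measures, and let $Q,W$ be nonnegative measures with $P=Q+W$ and $P'\ge Q$. For every $\alpha>1$,*
$$R_\alpha(P,P')\le\tilde\alpha\,H_\alpha(W,Q)^{1/\alpha}.$$

### 3.2 Quantile Shift along Deletion Chains

Part a) of the next lemma iterates the quantile-shift bound of [10, Section 3.2], stated for general events.

**Lemma 3.3.** *Let $t\ge1$. Let $P_0,\dots,P_t$ be probability measures with densities $p_0,\dots,p_t$ such that $H_\alpha(P_{j-1},P_j)\le M$ for all $j$.*

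*a) Every event $F$ satisfies $P_t(F)\ge M\,(P_0(F)/M)^{\tilde\alpha^t}$. In particular, $P_0(F)\le M\,P_t(F)^{\tilde\alpha^{-t}}$.*

*b) Every $u>0$ satisfies $P_0\big(p_0>u^{\tilde\alpha^t-1}p_t\big)\le M/u$.*

After $t$ deletions, order $\alpha$ lets a probability fall to its $\tilde\alpha^t$-th power. Order $\beta$ allows only the power $\tilde\beta^t$, which is exponentially smaller. The main technical result is that polynomially sparse subsampling closes this gap along all chains at once.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds. Let $u>1$ and set*
$$c=\frac1{4\beta\log(4\alpha\tilde\alpha\beta)},\qquad q=\frac c2\,u^{1-\tilde\alpha}.\tag{2}$$
*Then, for every dataset and every $S\subseteq[N]$,*
$$\mathbb P_{y\sim f_S}\big(k_S(y)\ne f_S(y)\big)\le\frac{12Mq|S|}{u}.$$

The proof studies the posterior distribution of the subsample $T$ given the output $y$. Typically, each record that was used has posterior inclusion probability at most $c$. An adversary who sees $y$ and deletes $h$ records therefore removes only about $ch$ used records. This reduces the effective exponent from $\tilde\alpha^{h}$ to roughly $\tilde\alpha^{4ch}$, which order $\beta$ can absorb.

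### 3.3 Finite-Sample Bound for QST

**Theorem 3.5.** *Suppose that Assumption 3.1 holds, and let $\epsilon'\in(0,1]$ and $\eta\in(0,1)$. Put $\bar n=2n+8\log(3/\eta)$. Run QST with $q$ as in (2) and*
$$u=\frac{72M\bar n}{\eta},\qquad r=\frac{\eta\epsilon'}{600\tilde\alpha},$$
$$N=\Big\lceil\frac{\bar n}{rq}\Big\rceil=\left\lceil 4800\,\tilde\alpha\,72^{\tilde\alpha-1}\,\frac{e^{\epsilon}\,\beta\log(4\alpha\tilde\alpha\beta)}{\epsilon'}\Big(\frac{\bar n}{\eta}\Big)^{\tilde\alpha}\right\rceil .$$
*The resulting $N$-sample mechanism $B$ has the following properties.*

*a) $B$ is $(\beta,\epsilon')$-RDP.*

*b) For every $x\in\mathcal X^N$, the total variation distance between $B(x)$ and $A_{[N]}$ is at most $\eta$.*

*Consequently, if $A$ solves a task with probability $p$, then $B$ solves it with probability $p-\eta$.*

The dependence on $\beta$ is nearly linear, so we can also reach approximate privacy with any $\delta$.

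**Corollary 3.6.** *Suppose that Assumption 3.1 holds and $0<\delta\le1/10$. There is a $(1,\delta)$-DP mechanism with property b) that uses $O_{\alpha,\epsilon,\eta}\big(n^{\tilde\alpha}\log(1/\delta)\log\log(1/\delta)\big)$ samples.*

*Remark 3.7.* A simple example shows where $\tilde\alpha$ comes from. To sample from an unknown distribution on $[k]$ within total variation $\tau$, output a uniform element with probability $\tau$ and a random record otherwise. By Proposition 3.2, this mechanism has budget at most $\tilde\alpha(k/\tau)^{1/\tilde\alpha}/n$ at order $\alpha$. For $\tau=1/50$, therefore, $O(k^{1/\tilde\alpha})$ samples suffice, whereas $(1,1/(5000n))$-DP requires $\Omega(k)$ samples [14]. The example suggests that the exponent between two orders might be $\tilde\alpha/\tilde\beta$, which tends to $1$ as $\beta\downarrow\alpha$. The next section shows that this is false.

### 3.4 Negative Results

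For positive integers $L,m,V$, we define a task $\mathcal T(L,m,V)$. Call the elements of $[L]$ *types* and the elements of $[L]^m$ *locations*. An instance consists of a distribution $\pi$ on types and a table $v:[L]^m\to[V]$.

- A type $w$ is *rare* if $\pi(w)\le1/L$. We require the non-rare types to have total mass at most $1/(20m)$.
- A record consists of a type and a table. In a sampled record, the type $w$ is drawn from $\pi$. Its table equals $v$ at each location that has $w$ as a coordinate, and equals $1$ elsewhere.
- The valid outputs are the pairs $(\ell,v(\ell))$ such that all coordinates of $\ell$ are rare.

**Proposition 3.8.** *Let $Z=V^{\tilde\alpha^{1-m}}$ and $\epsilon\in(0,1]$. If*
$$n\ge\frac{3\tilde\alpha m}{\epsilon}\,(160LZ)^{1/\tilde\alpha},$$
*then an $n$-sample $(\alpha,\epsilon)$-RDP mechanism solves $\mathcal T(L,m,V)$ with probability $7/8$.*

**Proposition 3.9.** *Let $L\ge10^6m$ and $N\le L/(48000m)$. An $N$-sample mechanism cannot solve $\mathcal T(L,m,V)$ with probability $1/4$ in either of the following cases.*

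*a) It is $(\beta,\epsilon')$-RDP, and $\log V\ge\tilde\beta^m\big(m\log L+(\beta-1)\epsilon'+\log10\big)$.*

*b) It is $(\epsilon',\delta)$-DP with $\delta\le1/(20N)$, and $m=1$, $V\ge20e^{\epsilon'}$.*

When $\log V\approx\tilde\alpha^m$, order $\alpha$ permits the release of an entry known to $m$ records. Order $\beta$ requires more than $m$ such records, so it forces the mechanism to use a type that occurs at least twice. In our hard instances, a repeated type is almost always non-rare until the sample size reaches order $L/m$.

**Theorem 3.10.** *Fix $1<\alpha<\beta<\infty$ and $\epsilon,\epsilon'>0$. There is $c_0>0$ such that the following holds for all large $n$. There are two tasks with finite data and output spaces, each solved with probability $7/8$ by an $n$-sample $(\alpha,\epsilon)$-RDP mechanism, such that:*

*a) every $(\beta,\epsilon')$-RDP mechanism solving the first with probability $1/4$ uses at least $c_0\,n^{\tilde\alpha}/(\log\log n)^{\tilde\alpha+1}$ samples;*

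*b) every $N$-sample $(\epsilon',1/(20N))$-DP mechanism solving the second with probability $1/4$ has $N\ge c_0\,n^{\tilde\alpha}$.*

To combine the two directions, consider all tasks solvable with probability $7/8$ from $n$ samples under $(\alpha,\epsilon)$-RDP. Let $N^\star(n)$ be the least sample size with which each of them is solvable with probability $3/4$ under $(\beta,\epsilon')$-RDP.

**Corollary 3.11.** *For all fixed $1<\alpha<\beta<\infty$ and $\epsilon,\epsilon'>0$,*
$$\Omega\Big(\frac{n^{\tilde\alpha}}{(\log\log n)^{\tilde\alpha+1}}\Big)\le N^\star(n)\le O\big(n^{\tilde\alpha}\big),\qquad\text{and hence}\qquad \lim_{n\to\infty}\frac{\log N^\star(n)}{\log n}=\frac{\alpha}{\alpha-1}.$$

*Remark 3.12.* At the price of a polylogarithmic factor, one sequence of tasks is hard for every fixed $\beta>\alpha$. It remains hard when $\epsilon'$ grows polynomially with $n$.

Outside this range of orders, no polynomial conversion exists. Part c) below is a version of the exponential gap in [3], included for completeness.

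**Proposition 3.13.** *Fix $\epsilon,\epsilon'>0$.*

*a) If $0<\alpha<1<\beta<\infty$, then $N^\star(n)=\infty$ for all large $n$.*

*b) If $\alpha=1<\beta<\infty$, then $N^\star(n)$ is at least a tower of exponentials of height $\Omega(n)$.*

*c) If $1<\alpha<\beta=\infty$, then $N^\star(n)\ge e^{\Omega(n)}$.*

## 4 Conclusions and Future Work

We have shown that the worst-case cost of raising a Rényi privacy order $\alpha>1$ to any higher finite order has exponent $\alpha/(\alpha-1)$. Three questions remain. First, our bounds differ by a power of $\log\log n$. Second, QST needs the densities of $A$ and takes exponential time, and we do not know whether an efficient conversion can match its sample size. Third, our hard tasks were built for the separation, and the exponent may be smaller for structured problems such as PAC learning.

# Appendices

Appendix A records two consequences of Assumption 3.1. Appendices B, C and D contain the proofs, in the order of the main text.

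## A Remarks on Assumption 3.1

*Remark A.1 (Densities).* A finite value of $H_\alpha(P,Q)$ forces $P\ll Q$. Hence all the distributions $A(x)$ are equivalent to $A_\emptyset=A(x_0,\dots,x_0)$. Since the spaces are standard Borel, we can fix a jointly measurable version of their densities with values in $(0,\infty)$. Each $\varphi_T$ is a finite average of these densities. With this choice, $f_S$, $g_{S,i}$ and $k_S$ are positive and measurable, and they depend only on the records indexed by $S$.

*Remark A.2 (Deletions).* For $i\notin T$, the inputs to $A$ in the definitions of $A_T$ and $A_{T+i}$ can be coupled to be neighbors. If $|T|<n$, replace a uniformly chosen dummy by $x_i$. If $|T|\ge n$, draw the tuple from $T+i$ and, if it contains $i$, replace $i$ by a uniformly chosen unused element of $T$. Joint convexity then gives the first inequality below, and averaging over $T$ gives the second:
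$$H_\alpha(A_{T+i},A_T)\le M,\qquad H_\alpha(g_{S,i},f_{S-i})\le M.\tag{3}$$

## B Proofs of Results in Sections 3.1 and 3.2

**Proof of Proposition 3.2.** We may assume that $h=H_\alpha(W,Q)^{1/\alpha}$ is finite, so $W\ll Q$. The measure $Q$ has mass at most one. Monotonicity in the second argument and Minkowski's inequality give
$$H_\alpha(P,P')\le\int\Big(1+\frac{dW}{dQ}\Big)^\alpha dQ\le(1+h)^\alpha\le e^{\alpha h}.$$
Take logarithms and divide by $\alpha-1$. ∎

**Proof of Lemma 3.3.** Hölder's inequality gives $P_{j-1}(F)\le M^{1/\alpha}P_j(F)^{1/\tilde\alpha}$. Equivalently,
$$P_j(F)/M\ge\big(P_{j-1}(F)/M\big)^{\tilde\alpha}.$$
Iterating proves the first claim in a). The second follows because $M\ge1$.

For b), let $F$ be the event in question. Then $P_t(F)\le u^{1-\tilde\alpha^t}P_0(F)$. If $P_0(F)>0$, combining this with a) gives $(P_0(F)/M)^{\tilde\alpha^t-1}\le u^{-(\tilde\alpha^t-1)}$, which is the claim. ∎

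**Proof of Theorem 3.4.** For integers $t\ge0$, define
$$\Lambda(t)=t(\tilde\alpha^t-1)\log u .$$
This function is nondecreasing, with $\Lambda(0)=0$ and $\Lambda(t)\le(2\tilde\alpha)^t\log u$. Note also that $q\le1/2$ and $\log(1/q)\ge(\log u)/(\alpha-1)$.

**Step 1: Good outputs.** Draw $T\sim\mathrm{Sub}(S,q)$ and then $y\sim A_T$, so that $y$ has density $f_S$. Call $(T,y)$ *typical* if

- (i) $q\,g_{S,i}(y)\le c\,f_S(y)$ for every $i\in T$, and
- (ii) $\varphi_T(y)\le e^{\Lambda(|U|)}\varphi_{T\setminus U}(y)$ for every $U\subseteq T$.

If the inequality in (i) fails for $i$, then
$$g_{S,i}(y)>\frac{c(1-q)}q f_{S-i}(y)\ge u^{\tilde\alpha-1}f_{S-i}(y).$$
Given $i\in T$, the output has density $g_{S,i}$. By (3) and Lemma 3.3 b), this failure has conditional probability at most $M/u$. Hence (i) fails with probability at most $Mq|S|/u$.

For fixed $T$ and $U\subseteq T$ with $|U|=t\ge1$, apply Lemma 3.3 b) along a deletion chain from $T$ to $T\setminus U$, with $u^t$ in place of $u$. The inequality in (ii) fails with probability at most $Mu^{-t}$. The expected number of $t$-element subsets of $T$ is at most $(q|S|)^t$. If $q|S|\le u/2$, summing over $t$ shows that (ii) fails with probability at most $2Mq|S|/u$.

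Thus $(T,y)$ is atypical with probability at most $3Mq|S|/u$. This bound holds trivially when $q|S|>u/2$.

The posterior of $T$ given $y$ is
$$\nu(T)=q^{|T|}(1-q)^{|S|-|T|}\,\varphi_T(y)/f_S(y).$$
Call $y$ *good* if the sets $T$ with $(T,y)$ atypical have $\nu$-mass at most $1/4$. By Markov's inequality, $y$ is good except with probability $12Mq|S|/u$. It remains to prove that $k_S(y)=f_S(y)$ for good $y$. Fix such a $y$ and omit it from the notation.

**Step 2: Unrolling the recursion.** For distinct $i_1,\dots,i_d\in S$, put $S_j=S\setminus\{i_1,\dots,i_j\}$. By induction on $|S|$, the value $k_S$ is the minimum, over $d\ge0$ and all such sequences, of
$$f_{S_d}^{\,\rho^d}\prod_{j=1}^d\Big[100\,\big(f_{S_{j-1}}+g_{S_{j-1},i_j}\big)^{1-\rho}\Big]^{\rho^{j-1}}.\tag{4}$$
The empty sequence gives $f_S$. Fix a sequence with $d\ge1$, and let $\Phi$ be the logarithm of the ratio of (4) to $f_S$. We must show that $\Phi\ge0$.

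Let $z_j=\nu(T\subseteq S_j)$, $\Delta_j=z_{j-1}-z_j$ and $\lambda_j=\log(1/z_j)$. Then $1=z_0\ge\dots\ge z_d>0$, and
$$z_j=(1-q)^j\,\frac{f_{S_j}}{f_S},\qquad \Delta_j=(1-q)^{j-1}q\,\frac{g_{S_{j-1},i_j}}{f_S}.$$
It follows that $f_{S_j}\ge z_jf_S$ and
$$f_{S_{j-1}}+g_{S_{j-1},i_j}\ge (z_{j-1}+\Delta_j/q)f_S\ge z_{j-1}(1+\Delta_j/q)f_S .$$

Let $J$ be geometric, with $\mathbb P(J=j)=(1-\rho)\rho^j$ for $j\ge0$. Substitute the last two inequalities into (4). The powers of $f_S$ sum to one, so
$$\Phi\ge\sigma\log100+G-\mathbb E\lambda_{J\wedge d},\tag{5}$$
where
$$\sigma=\sum_{j=0}^{d-1}\rho^j\ge1,\qquad G=(1-\rho)\sum_{j=1}^d\rho^{j-1}\log(1+\Delta_j/q)\ge0 .$$

Let $s\le d$ be the largest index with $z_s\ge3/4$. If $s=d$, then every $\lambda_j\le\log(4/3)$, and (5) gives $\Phi>0$. Assume from now on that $s<d$.

**Step 3: Bounding $\mathbb E\lambda_{J\wedge d}$.** Take $1\le h\le d-s$, and set $D=\{i_{s+1},\dots,i_{s+h}\}$ and $t=\lfloor4ch\rfloor$. Let $D_0$ consist of those $i\in D$ for which $\nu(i\in T)=q\,g_{S,i}/f_S$ is at most $c$. Markov's inequality gives
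$$\nu\big(|T\cap D_0|\ge t+1\big)\le\frac{ch}{t+1}\le\frac14 .$$
By (i), every typical $T$ has $T\cap D=T\cap D_0$. Hence the typical sets $T\subseteq S_s$ with $|T\cap D|\le t$ have $\nu$-mass at least $3/4-1/4-1/4=1/4$.

For each such $T$, condition (ii) and $q\le1-q$ give $\nu(T)\le e^{\Lambda(t)}\nu(T\setminus D)$. Moreover, $T\setminus D\subseteq S_{s+h}$, and the map $T\mapsto T\setminus D$ is at most $2^h$-to-one. Therefore $1/4\le2^he^{\Lambda(t)}z_{s+h}$. Since $z_j\ge3/4$ for $j\le s$, we obtain
$$\lambda_j\le\log4+j\log2+\Lambda\big(\lfloor4c(j-s)^+\rfloor\big),\qquad0\le j\le d.$$

The variable $J$ is memoryless, and $\mathbb P(J\ge a)\le\rho^a\le e^{-a/\beta}$ for real $a\ge0$. By the choice of $c$,
$$
\begin{aligned}
\mathbb E\,\Lambda\big(\lfloor4c(J-s)^+\rfloor\big)
&=\rho^s\,\mathbb E\,\Lambda(\lfloor4cJ\rfloor)
\le\rho^s\log u\sum_{t\ge1}(2\tilde\alpha)^te^{-t/(4c\beta)}\\
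&=\rho^s\log u\sum_{t\ge1}(2\alpha\beta)^{-t}
\le\frac{\rho^s\log u}{\alpha\beta}
\le(1-\rho)\rho^s\log\frac1q .
\end{aligned}
$$
Also $\mathbb E(J\wedge d)=\sum_{j=1}^d\rho^j\le\sigma$. Since $\Lambda$ is nondecreasing,
$$\mathbb E\lambda_{J\wedge d}\le\log4+\sigma\log2+(1-\rho)\rho^s\log(1/q).\tag{6}$$

**Step 4: Bounding $G$ and concluding.** Because $z_{s+1}<3/4$, some $j\le s+1$ has $\Delta_j\ge1/(4(s+1))$. Keeping only this term,
$$G\ge(1-\rho)\rho^s\log\Big(1+\frac1{4(s+1)q}\Big)\ge(1-\rho)\rho^s\log\frac1q-\log4-1.\tag{7}$$
Here we used $\log(s+1)\le s$ and $(1-\rho)s\rho^s\le1$. The terms containing $\log(1/q)$ in (6) and (7) cancel in (5). Thus
$$\Phi\ge\sigma\log50-\log16-1\ge\log\frac{50}{16e}>0 .\qquad∎$$

## C Proofs of Results in Section 3.3

**Proof of Theorem 3.5.** The explicit formula for $N$ follows from (2) and $M^{\tilde\alpha-1}=e^\epsilon$.

**Step 1: One deletion.** For $i\in S$, recursion (1) gives $k_S^\beta\,k_{S-i}^{1-\beta}\le100^\beta(f_S+g_{S,i})$. In addition, $K_{S-i}(\bot)\ge\eta/3$. Integrating over $\mathcal Y$ and adding the contribution of $\bot$,
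$$H_\beta(K_S,K_{S-i})\le2\cdot100^\beta+(3/\eta)^{\beta-1}\le3(100/\eta)^\beta.\tag{8}$$

**Step 2: Privacy.** Let $x,x'$ differ in coordinate $i$. With $S\sim\mathrm{Sub}([N]-i,r)$, define on the dataset $x$
$$Q=(1-r)\,\mathbb E K_S,\qquad W=r\,\mathbb E K_{S+i}.$$
Then $B(x)=Q+W$. The measure $Q$ does not depend on record $i$, so $B(x')\ge Q$. Joint convexity and (8) give
$$H_\beta(W,Q)\le r^\beta(1-r)^{1-\beta}\cdot3(100/\eta)^\beta\le(600r/\eta)^\beta .$$
By Proposition 3.2 at order $\beta$, we have $R_\beta(B(x),B(x'))\le600\tilde\beta r/\eta$. This is at most $\epsilon'$ because $\tilde\beta\le\tilde\alpha$, which proves a).

**Step 3: Accuracy.** Now let $S\sim\mathrm{Sub}([N],r)$. Note that $\bar n\le rqN\le2\bar n$. Since $k_S\le f_S$, the total variation distance between $K_S$ and $f_S$ equals $K_S(\bot)$. Theorem 3.4 yields
$$\mathbb E K_S(\bot)\le\frac\eta3+\frac{12M\,rqN}{u}\le\frac{2\eta}3 .$$

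Next, $\mathbb Ef_S=\mathbb E\varphi_T$ for $T\sim\mathrm{Sub}([N],rq)$. Conditionally on $|T|\ge n$, the tuple passed to $A$ is by symmetry a uniform ordered $n$-tuple of distinct elements of $[N]$. Since $\mathbb E|T|\ge\bar n\ge2n$, the Chernoff bound gives $\mathbb P(|T|<n)\le e^{-\bar n/8}\le\eta/3$. The triangle inequality proves b).

Finally, for $x\sim P^N$, the average of $A_{[N]}$ is the output law of $A$ on $n$ i.i.d. samples from $P$. This gives the statement about tasks. ∎

**Proof of Corollary 3.6.** By [12, Proposition 3], $(\beta,\epsilon')$-RDP implies $\big(\epsilon'+\frac{\log(1/\delta)}{\beta-1},\delta\big)$-DP. Apply Theorem 3.5 with $\epsilon'=1/2$ and $\beta=1+\max\{\alpha,2\log(1/\delta)\}$. ∎

## D Proofs of Results in Section 3.4

**Proof of Proposition 3.8.** The hypothesis implies $n\ge2m$, which is all that Steps 1 and 2 require.

**Step 1: The mechanism.** Take positive weights with
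$$\omega_0=1,\qquad\sum_{t=1}^m\omega_t\le\frac1{40},\qquad\omega_m\le\frac1{40V}.\tag{9}$$
With probability $1/40$, output $\bot$. The remaining probability is divided among levels $t\in\{0,\dots,m\}$. Level $m$ has probability $p_m=1/40$, each level $1\le t<m$ has probability $p_t=\omega_t$, and level $0$ has the rest, $p_0\ge37/40$.

At level $t$, choose $m-t$ distinct records uniformly. Place their types in uniformly chosen distinct coordinates of a location $\ell$, and fill the other $t$ coordinates with independent uniform types.

- If $t<m$ and all chosen records have the same table entry $a$ at $\ell$, output $(\ell,a)$. If they disagree, output $\bot$.
- If $t=m$, output $(\ell,a)$ with $a$ uniform in $[V]$.

On i.i.d. data, level $0$ always returns a pair $(\ell,v(\ell))$, and $\ell$ has a non-rare coordinate with probability at most $1/20$. The success probability is therefore at least $37/40-1/20=7/8$.

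**Step 2: Comparing adjacent levels.** Fix an arbitrary dataset and a record $i$. Write the output law as $Q+W$, where $W$ comes from the runs that choose $i$. Then $Q$ does not depend on record $i$, $Q(\bot)\ge1/40$, and $W$ has mass at most $m/n$. Let $G_t^i$ and $G_t$ be the output laws at level $t$, conditioned on choosing and on not choosing $i$, respectively.

For $t\le m-2$, we claim that $G_t^i\le L\,G_{t+1}$ away from $\bot$. Under $G_t^i$, the other chosen records and their coordinates are distributed as under $G_{t+1}$. Condition on them and on the coordinate assigned to $i$. A uniform type in that coordinate equals the type of $i$ with probability $1/L$. If all the chosen records agree at the resulting location, they still agree after $i$ is removed. This proves the claim.

For the last level, $G_m$ is uniform on the $L^mV$ pairs, while $G_{m-1}^i$ gives each pair mass at most $L^{1-m}$. Hence $G_{m-1}^i\le LV\,G_m$.

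By (9), both cases give $\omega_{t+1}G_t^i\le L\,p_{t+1}G_{t+1}$ away from $\bot$. At every level, record $i$ is chosen with probability at most $m/n\le1/2$. Thus, away from $\bot$,
$$W\le\frac mn\sum_{t=0}^{m-1}\omega_tG_t^i,\qquad Q\ge\frac1{2L}\sum_{t=0}^{m-1}\omega_{t+1}G_t^i .$$

Let $\psi(a,b)\ge0$ be convex, homogeneous of degree one, increasing in $a$ and decreasing in $b$. Such a function is subadditive, so
$$\sum_y\psi\big(W(y),Q(y)\big)\le\psi\Big(\frac mn,\frac1{40}\Big)+\sum_{t=0}^{m-1}\psi\Big(\frac{m\omega_t}n,\frac{\omega_{t+1}}{2L}\Big).\tag{10}$$

**Step 3: Weights that follow the quantile shift.** Let $\kappa=1/(40Z)$, and set $\omega_t=2^{-t}\kappa^{\tilde\alpha^{t-1}}$ for $1\le t\le m$. These weights satisfy (9). They also satisfy
$$\omega_0^\alpha\omega_1^{1-\alpha}=(80Z)^{\alpha-1},\qquad \omega_t^\alpha\omega_{t+1}^{1-\alpha}=2^{\alpha-1-t}\quad(1\le t<m).$$
Applying (10) with $\psi(a,b)=a^\alpha b^{1-\alpha}$ gives
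$$H_\alpha(W,Q)\le\Big(\frac mn\Big)^\alpha\Big[40^{\alpha-1}+2(2L)^{\alpha-1}(80Z)^{\alpha-1}\Big]\le3\Big(\frac mn\Big)^\alpha(160LZ)^{\alpha-1}.$$
By Proposition 3.2, the budget at order $\alpha$ is at most $3\tilde\alpha(m/n)(160LZ)^{1/\tilde\alpha}\le\epsilon$. ∎

**Proof of Proposition 3.9.** Suppose that $B$ satisfies a) or b) and solves the task with probability $p$.

**Step 1: A random instance.** Let $\Gamma=24000m$. Independently declare each type *heavy* with probability $\xi=1/(400m\Gamma)$, and *light* otherwise. Give heavy types weight $\theta_w=\Gamma$ and light types weight $\theta_w=1$. Let $\pi$ be proportional to $\theta$, and let $v$ be an independent uniform table.

The expected $\pi$-mass of the heavy types is at most $\xi\Gamma=1/(400m)$. With probability at least $19/20$, this mass is at most $1/(20m)$. On that event, the rare types are exactly the light ones, and the instance belongs to the task.

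Given $\theta$, draw independent counts $C_w\sim\mathrm{Poisson}(\theta_w/\Gamma)$. List $C_w$ copies of each type $w$ in uniformly random order. The total count is Poisson with mean at least $L/\Gamma\ge\max\{2N,24\}$, so it is below $N$ with probability at most $e^{-3}<1/20$. In that case, declare failure. Otherwise, run $B$ on the records $x(v)$ determined by $v$ and the first $N$ types.

Conditionally on $\theta$, on $v$ and on a total of at least $N$, these records are i.i.d. from the instance. Therefore, with probability at least $(19/20)^2p$, the output is a pair $(\ell,v(\ell))$ whose location has only light coordinates. Call this event $F$.

**Step 2: Locations with a repeated type.** Given the counts, the weights $\theta_w$ are mutually independent and independent of the output. If $C_w\ge2$, the posterior odds that $w$ is heavy are
$$\frac{\xi}{1-\xi}\,\Gamma^{C_w}e^{-(\Gamma-1)/\Gamma}\ge\frac{\xi\Gamma^2}e=\frac{60}e>19 .$$
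Apply this to the first coordinate of the output location whose count is at least two. The probability that such a coordinate exists and $F$ occurs is at most $1/20$.

**Step 3: The remaining locations.** Condition on the ordered list of types, which is independent of $v$. Let $\mathcal L$ be the set of locations all of whose coordinates have count at most one. For $\ell\in\mathcal L$, define
$$a_\ell=\mathbb P\big(B(x(v))\text{ outputs }(\ell,v(\ell))\big),\qquad b_\ell=\mathbb P\big(B(x(v))\text{ outputs a pair with location }\ell\big).$$
Obtain $v'$ from $v$ by resampling the entry at $\ell$. The datasets $x(v)$ and $x(v')$ differ in at most $m$ records. The table $v'$ is uniform and independent of $v(\ell)$, so
$$\mathbb P\big(B(x(v'))\text{ outputs }(\ell,v(\ell))\big)=b_\ell/V .$$

In case a), apply Lemma 3.3 a) at order $\beta$, conditionally on $(v,v')$, along a chain of length $m$ with repetitions allowed. Jensen's inequality then gives
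$$a_\ell\le e^{(\beta-1)\epsilon'}\,V^{-\tilde\beta^{-m}}.$$
There are at most $L^m$ locations, so the hypothesis on $V$ gives $\sum_{\ell\in\mathcal L}a_\ell\le1/10$.

In case b), the two datasets coincide unless $\ell$ is one of the at most $N$ types in the data. Hence
$$\sum_{\ell\in\mathcal L}a_\ell\le\frac{e^{\epsilon'}}V\sum_{\ell\in\mathcal L} b_\ell+N\delta\le\frac1{10}.$$

**Step 4: Conclusion.** In both cases, $(19/20)^2p\le\mathbb P(F)\le1/20+1/10$. Thus $p<1/4$. ∎

**Proof of Theorem 3.10, Corollary 3.11 and Remark 3.12.** For the lower bounds we may assume $\epsilon\le1$. Given $m$ and $V$, choose
$$L=\Big\lfloor\frac1{160Z}\Big(\frac{\epsilon n}{3\tilde\alpha m}\Big)^{\tilde\alpha}\Big\rfloor,$$
so that Proposition 3.8 applies. For each choice below, $L\ge10^6m$ when $n$ is large.

For a), take
$$m=\Big\lceil\frac{2\log\log n}{\log(\tilde\alpha/\tilde\beta)}\Big\rceil,\qquad V=\big\lceil\exp(\tilde\alpha^{m-1})\big\rceil .$$
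Then $Z\le2e$ and $\tilde\beta^{-m}\log V\ge(\log n)^2/\tilde\alpha$. On the other hand,
$$m\log L+(\beta-1)\epsilon'+\log10=O(\log n\log\log n).$$
For large $n$, Proposition 3.9 a) therefore forces
$$N>\frac{L}{48000m}=\Omega\big(n^{\tilde\alpha}/m^{\tilde\alpha+1}\big).$$

For b), take $m=1$ and $V=Z=\lceil20e^{\epsilon'}\rceil$, and apply Proposition 3.9 b).

Corollary 3.11 follows from a) and from Theorem 3.5 with $\eta=1/8$ and target budget $\min\{\epsilon',1\}$.

For Remark 3.12, use $m=\lceil\log^2n\rceil$ in the proof of a). The task no longer depends on $\beta$. For every fixed $\beta>\alpha$, the quantity $\tilde\beta^{-m}\log V$ grows faster than any power of $n$. ∎

**Proof of Proposition 3.13.** Again assume $\epsilon\le1$. When $L=1$, all sampled records carry the same value $v\in[V]$, and the task is to output it.

Suppose that an $N$-sample $(\beta,\epsilon')$-RDP mechanism succeeds with probability $1/4$. By Lemma 3.3 a), on any fixed dataset it outputs each of the $V$ values with probability at least $(4e^{(\beta-1)\epsilon'})^{-\tilde\beta^N}$. For $\beta=\infty$, the corresponding probability is at least $e^{-N\epsilon'}/4$. These probabilities sum to at most one, so
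$$\log V\le\begin{cases}\tilde\beta^N\big((\beta-1)\epsilon'+\log4\big),&\beta<\infty,\\ N\epsilon'+\log4,&\beta=\infty.\end{cases}\tag{11}$$

a) Release the value of a random record. The output laws on neighbors share a component of mass $1-1/n$. For $\alpha\in(0,1)$, this gives $H_\alpha\ge1-1/n$, and hence $R_\alpha\le\epsilon$ for large $n$. This holds for every $V$, while (11) forces $N\to\infty$ as $V\to\infty$.

b) Let $m=\lfloor\epsilon n/16\rfloor$, $\tau_1=100$ and $\tau_{t+1}=e^{\tau_t/2}$. Use the mechanism in the proof of Proposition 3.8 with $\omega_t=\tau_t^{-2}$ for $t\ge1$ and $V=\lfloor\tau_m^2/40\rfloor$. These choices satisfy (9). Take $\psi(a,b)=a\log(1+a/b)$, which is the perspective of the convex function $a\log(1+a)$. By (10), the Kullback–Leibler divergence between the outputs on neighbors is at most
$$
\begin{aligned}
\sum_y(Q+W)\log\Big(1+\frac WQ\Big)&\le\frac mn+\sum_y\psi(W,Q)\\
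&\le\frac mn\Big(1+\log21+\log(1+10^4)+\sum_{t\ge1}\frac{1+\tau_t}{\tau_t^2}\Big)\le\frac{16m}n\le\epsilon .
\end{aligned}
$$
Since $\tau_{t+1}/4\ge e^{\tau_t/4}$, the number $V$ is at least a tower of height $\Omega(n)$. By (11), so is $N$.

c) Take $m=\lfloor\epsilon n/(2880\tilde\alpha)\rfloor$ and $V=\lceil\exp(\tilde\alpha^{m-1})\rceil$. Then $160Z\le960$, so Proposition 3.8 applies with $L=1$. By (11),
$$N\ge\frac{\tilde\alpha^{m-1}-\log4}{\epsilon'}=e^{\Omega(n)}.\qquad∎$$
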